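\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Rad}{\operatorname{Rad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Win}{W_{\mathrm{in}}}
\newcommand{\PE}{\mathrm{PE}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Rademacher Complexity for Transformers under In-Context Regression:\\
A Short Proof without Covering Numbers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
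He and Xing bound the Rademacher complexity of a single-layer Transformer for
in-context regression by $O(L_f\sqrt{rD\log(t/r)/(mt)})$, where $m$ is the
number of prompts, $t$ is the context length, and $D$ counts attention
parameters. Their proof uses contraction, Dudley's integral, covering numbers,
and a tail bound for the smallest singular value of a Gaussian matrix. We give
a one-page proof, under the same hypotheses, that uses none of these. It
consists of a Gaussian integration by parts, the Cauchy--Schwarz inequality,
and Markov's inequality for a chi-square variable. It also removes the
logarithm, replaces $D$ by the data dimension $d$, and gives explicit
constants. Bounds with positional encoding and under attack follow in a few
lines.
\end{abstract}

\section{Introduction}

In in-context learning (ICL), a Transformer reads $t$ labeled examples and
predicts the label of a query while its weights stay fixed. One would like a
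generalization bound that improves as the context grows. \citet{hx},
henceforth HX, give such a bound for linear regression. Their main theorem
[HX, Theorem~4.1] says that, with high probability, the Rademacher complexity
(RC) of the one-layer Transformers compatible with a context $S_t$ satisfies
\begin{equation}\label{eq:hx}
\Rad_S(\F_{S_t})\lesssim \frac{L_f\sqrt{rD}\,\sqrt{\log(t/r)}}{\sqrt{mt}},
\qquad D=d\,d_m+d_m^2 .
\end{equation}
Here $d_m$ is the embedding dimension, $L_f$ is a Lipschitz constant, and $r$
is a tolerance for fitting the context. Their results on positional encoding
(PE) and on adversarial Rademacher complexity (ARC) are built on
\eqref{eq:hx}.

The proof in HX removes the output layers by Talagrand's contraction lemma,
applies Dudley's chaining bound, covers the parameter space by a volume
argument, and estimates the resulting integral. It then controls the diameter
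of the parameter space through the smallest singular value of the design
matrix. We observe that no cover is needed. The hypotheses make the class a
Lipschitz image of a subset of a $d$-dimensional ellipsoid, and the class can
be compared with that ellipsoid directly.

We make three contributions.

First, we prove \eqref{eq:hx} from two lemmas, each proved here in a
paragraph. One compares the class with the ellipsoid by integrating by parts.
The size of the ellipsoid then enters through a trace rather than an extreme
eigenvalue, and the other lemma bounds this trace one column at a time. No
theorem on empirical processes or random matrices is invoked.

Second, the same proof improves the bound: $D\log(t/r)$ becomes $d$. For the
dimensions simulated in HX, $d=5$ while $D>10^6$.

Finally, we deduce the bound with PE, and we apply the comparison to the
adversarial loss itself, with no surrogate loss. Our adversarial statements
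differ slightly from those of HX, as described in Section~\ref{sec:arc}.

\section{Related Works}

\textbf{Generalization Bounds for Transformers.}
The regression model of ICL goes back to \citet{garg}. Norm-based bounds for
attention were obtained by covering arguments in \citet{edelman} and
\citet{trauger}. More recently, \citet{li} use offset Rademacher complexity,
and \citet{sakai} adapt to the spectra of the trained weights. Those works do
not concern the context-constrained class in \eqref{eq:hx}, and we know of no
proof of \eqref{eq:hx} other than the original one. The model and the
structural assumptions below are due to HX.

\textbf{Gaussian Comparison and Gaussian Matrices.}
The statement of Lemma~\ref{lem:compare} is classical. It follows from the
inequality of \citet{sudakov} and \citet{fernique}, and the version with our
constant follows from results in \citet{lt}. Such comparisons are applied to
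learning by \citet{bm} and \citet{maurer}. Our proof borrows the softmax
calculation of \citet{chatterjee}, who differentiates along a path between two
Gaussian processes. The change is that we use only the sum of the two
processes, which removes the path at the cost of a factor of two.
Lemma~\ref{lem:trace} rests on the negative second moment identity \citep{tv}
and on the chi-square law for the diagonal of an inverse Wishart matrix.
Related tail bounds appear in \citet{hmt} and \citet{tw}.

\textbf{Adversarial Generalization.}
ARC was introduced by \citet{khim} and \citet{yin}, who treat neural networks
through surrogate losses, as do HX. \citet{xiao} instead compare two
adversarial losses at a common perturbed input and then cover the weight
space. We use the first of these two steps.

\section{Preliminaries}

\subsection{ICL Task and Transformer Architecture}

A context is a list $S_t=\{(x_i,y_i)\}_{i=1}^t$ in $\R^d\times\R$. Its design
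matrix $X_t\in\R^{t\times d}$ has rows $x_i^\top$, and $\hat w$ denotes its
least-squares solution. Together with a query $x_q$ it forms a prompt
$X\in\R^{(t+1)\times(d+1)}$, whose rows are the $(x_i^\top,y_i)$ followed by
$(x_q^\top,0)$. With an entrywise $L_\sigma$-Lipschitz activation $\sigma$, the
Transformer computes
\[
H=X\Win+P,\qquad
H'=\sigma\Big(\mathrm{RowSoftmax}\big(HW_{QK}H^\top/\sqrt{d_m}\big)HW_V\Big),
\]
and returns the inner product of $W_c\in\R^{d_m}$ with the last row of $H'$.
The model without PE has $P=0$. We write $f_\theta(X)$ for its output, where
$\theta$ is the vector of weights indexing the class. In HX,
$\theta=(\Win,W_{QK})$. Our theorems also allow $\theta$ to include $W_V$ and
$W_c$.

The \emph{effective linear weight} of $\theta$ on the context $S_t$ is
\[
G(\theta)=\arg\min_{w\in\R^d}\
\E_{x_q\sim\mathcal N(0,I_d)}\big(f_\theta(X)-w^\top x_q\big)^2 .
\]
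Throughout, $\|\cdot\|$ is the Euclidean norm of a vector or the spectral norm
of a matrix.

\subsection{Adversarial Loss}

An \emph{attack} on $X$ is a prompt $X'$ with the same labels and
$\|X'-X\|_F\le\varepsilon$. The adversarial loss of a predictor $f$ is
$\tilde\ell_f(X,y_q)=\sup_{X'}(f(X')-y_q)^2$, where $X'$ ranges over attacks.
We put $\tilde{\mathcal L}_{\F}=\{\tilde\ell_f:f\in\F\}$.

\subsection{Generalization Framework}

Let $S=\{(X^{(j)},y_q^{(j)})\}_{j=1}^m$ be a sample of prompts with their query
labels. For a function $u$, let $u(S)\in\R^m$ be its vector of values on $S$.
For a class $\mathcal U$ of such functions and $\xi$ uniform on
$\{-1,1\}^m$, define
\[
\|u\|_{m,2}=\frac{\|u(S)\|}{\sqrt m},\qquad
\Rad_S(\mathcal U)=\frac1m\,\E_\xi\sup_{u\in\mathcal U}\ip{\xi}{u(S)} .
\]
The RC of $\F$ is $\Rad_S(\F)$ and its ARC is
$\Rad_S(\tilde{\mathcal L}_{\F})$. The prompts in $S$ may share the context
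$S_t$ or have their own.

\section{Main Results}

We begin by collecting the hypotheses under which HX derive \eqref{eq:hx}.

\begin{assumption}[Data Generation Model]\label{as:data}
Context inputs and queries are independent $\mathcal N(0,I_d)$ vectors. Within
a prompt, the labels are $y=\mu^\top x$ for a single
$\mu\sim\mathcal N(0,I_d/d)$.
\end{assumption}

\begin{assumption}[Effective Parameter Space]\label{as:space}
The class is $\F_{S_t}=\{f_\theta:\theta\in\Theta\}$, where the nonempty set
$\Theta$ may depend on $S_t$, and for all $\theta,\theta'\in\Theta$,
\begin{align}
\|f_\theta-f_{\theta'}\|_{m,2}&\le L_f\|\theta-\theta'\|,\tag{A1}\label{A1}\\
\|\theta-\theta'\|&\le L_G\|G(\theta)-G(\theta')\|,\tag{A2}\label{A2}\\
\|X_t(G(\theta)-\hat w)\|^2&\le r.\tag{A3}\label{A3}
\end{align}
\end{assumption}

HX state these conditions in the lemmas that make up their proof:
\eqref{A1} is the hypothesis of [HX, Lemma~4.2], and \eqref{A2} and \eqref{A3}
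are the hypotheses of [HX, Lemma~4.3]. They are what the constants $L_f$ and
$r$ in \eqref{eq:hx} refer to. HX also ask that $W_{QK}$ lie within $\gamma$ of
an ideal matrix. We allow any $\Theta$, so that case is included.
Appendix~\ref{app:assume} computes $L_f$ from the architecture and shows that
closeness to an ideal matrix cannot replace Assumption~\ref{as:space}.

\subsection{RC for Transformer without PE}\label{sec:rc}

\begin{theorem}[RC without PE]\label{thm:main}
Let $t\ge d$, $\delta\in(0,1)$ and $k=t-d+1$. Under Assumption~\ref{as:data},
with probability at least $1-\delta$ over $S_t$, every sample $S$ and class
$\F_{S_t}$ satisfying Assumption~\ref{as:space} obey
\begin{equation}\label{eq:main}
\Rad_S(\F_{S_t})\le\kappa\,L_fL_G\sqrt{\frac{rd}{mt}},
\qquad
\kappa=\sqrt{\frac{2\pi e\,t}{k}}\,\Big(\frac d\delta\Big)^{1/k}.
\end{equation}
Here $\kappa\le5d^{3/2}/\delta$ for every $t\ge d$, and $\kappa\le16$ once
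$t\ge2d+2\log(1/\delta)$.
\end{theorem}

Theorem~\ref{thm:main} implies \eqref{eq:hx}. We have $d\le D$, and the
implicit constant in \eqref{eq:hx} already depends on $L_G$, $d$ and $\delta$
[HX, Appendices~C.2 and C.3]. The factor $\log(t/r)$ is at least $1$ for
$t\ge er$. For fixed $r$, it is bounded away from zero on all the integers
$t>r$ at which it is positive.

The proof has two steps. The first says that a class is no more complex than
any set of vectors with larger pairwise distances.

\begin{lemma}[Comparison]\label{lem:compare}
Let $\mathcal U=\{u_\theta:\theta\in T\}$, and let $(b_\theta)_{\theta\in T}$ be
a bounded family in $\R^n$ such that
$\|u_\theta-u_{\theta'}\|_{m,2}\le\|b_\theta-b_{\theta'}\|$ for all
$\theta,\theta'\in T$. Then, with $h\sim\mathcal N(0,I_n)$,
\[
\Rad_S(\mathcal U)\le\sqrt{\frac{2\pi}{m}}\ \E\sup_{\theta\in T}\ip{h}{b_\theta}.
\]
\end{lemma}

By \eqref{A1} and \eqref{A2} we may take
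$b_\theta=L_fL_G(G(\theta)-\hat w)$. By \eqref{A3} these vectors lie in an
ellipsoid, and Cauchy--Schwarz gives, for any design of full column rank,
\begin{equation}\label{eq:det}
\Rad_S(\F_{S_t})\le
L_fL_G\sqrt{\frac{2\pi r\,\tr\big((X_t^\top X_t)^{-1}\big)}{m}} .
\end{equation}
The second step bounds the trace. It is the only one that uses the
distribution of the data.

\begin{lemma}[Trace of the Inverse Gram Matrix]\label{lem:trace}
Let $X_t\in\R^{t\times d}$ have independent $\mathcal N(0,1)$ entries, and let
$k=t-d+1\ge1$. With probability at least $1-\delta$,
\[
\tr\big((X_t^\top X_t)^{-1}\big)\le\frac{ed}{k}\Big(\frac d\delta\Big)^{2/k}.
\]
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:lemmas}, and the theorem in
Appendix~\ref{app:main}.

\begin{remark}
Covering numbers are unnecessary even if one knows only \eqref{A1} and the
diameter of $\Theta\subset\R^N$. For any $\theta_0\in\Theta$,
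Lemma~\ref{lem:compare} with $b_\theta=L_f(\theta-\theta_0)$ gives
$\Rad_S(\F_{S_t})\le L_f\operatorname{Diam}(\Theta)\sqrt{2\pi N/m}$.
\end{remark}

\subsection{RC for Transformer with PE}

HX model the effect of a trainable PE as a bounded shift of the effective
linear weight [HX, Section~4.2]. We use the same class.

\begin{assumption}[Bounded PE Effect]\label{as:pe}
Each function in $\F_{S_t,\PE}$ has the form
$f_{\theta,v}(X)=f_\theta(X)+v^\top x_q$ with $\theta\in\Theta$ and
$\|v\|\le C_{\PE}$.
\end{assumption}

Let $Q\in\R^{m\times d}$ have the queries of $S$ as its rows, and put
$\nu=\|Q\|_F/\sqrt m$.

\begin{theorem}[RC with PE]\label{thm:pe}
Under Assumptions~\ref{as:data}--\ref{as:pe}, on the event of
Theorem~\ref{thm:main},
\[
\Rad_S(\F_{S_t,\PE})\le\kappa\,L_fL_G\sqrt{\frac{rd}{mt}}
+\frac{C_{\PE}\,\nu}{\sqrt m}.
\]
Moreover, $\nu^2\le2d+4\log(1/\delta)/m$ with probability at least $1-\delta$.
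\end{theorem}

This gives [HX, Theorem~4.2] with a smaller first term. To reach
Assumption~\ref{as:pe}, HX set aside a nonlinear residual. If residuals of
empirical norm at most $\zeta$ are kept, Cauchy--Schwarz adds at most $\zeta$
to the bound. The proof is in Appendix~\ref{app:pe}.

\subsection{ARC for Transformer}\label{sec:arc}

Lemma~\ref{lem:compare} only involves distances between functions, and a
supremum over attacks preserves uniform Lipschitz bounds. The lemma therefore
applies to the adversarial loss directly.

\begin{assumption}[Robust Parameter Space]\label{as:adv}
Let $S_t'$ be a perturbed context with $\|X_t'-X_t\|_F\le\varepsilon$.
Conditions \eqref{A2} and \eqref{A3} hold with $X_t,G,\hat w,L_G$ replaced by
their counterparts $X_t',G',\hat w',L_G'$ for $S_t'$. Condition \eqref{A1}
holds on every sample obtained by attacking the prompts of $S$. Every
predictor $f$ in the class under consideration has
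$|f(X')-y_q^{(j)}|\le L_h/2$ for all $j$ and all attacks $X'$ on $X^{(j)}$.
\end{assumption}

The last condition holds with the constant $L_h=2(M+M_y+L_x\varepsilon)$ of HX
when clean outputs are bounded by $M$, labels are bounded by $M_y$, and the
predictors are $L_x$-Lipschitz in the prompt.

\begin{theorem}[ARC without and with PE]\label{thm:arc}
Suppose that Assumption~\ref{as:adv} holds and that the smallest singular value
$s$ of $X_t$ exceeds $\varepsilon$. Put $\Phi=\sqrt t/(s-\varepsilon)$. Then
\[
\Rad_S(\tilde{\mathcal L}_{\F_{S_t'}})\le
\sqrt{2\pi}\,L_hL_fL_G'\sqrt{\frac{rd}{mt}}\;\Phi .
\]
For a class with PE as in Assumption~\ref{as:pe},
\[
\Rad_S(\tilde{\mathcal L}_{\F_{S_t',\PE}})\le
\sqrt{6\pi}\,L_h\bigg[L_fL_G'\sqrt{\frac{rd}{mt}}\;\Phi
+\frac{C_{\PE}(\nu+\varepsilon\sqrt d)}{\sqrt m}\bigg].
\]
\end{theorem}

The proof is in Appendix~\ref{app:arc}. On the event $s\ge\sqrt t-\sqrt d$,
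which HX use, and for $\varepsilon<\sqrt t-\sqrt d$, our $\Phi$ is at most
their factor $(1-\sqrt{d/t}-\varepsilon/\sqrt t)^{-1}$.

Theorem~\ref{thm:arc} is weaker than [HX, Theorems~4.3 and 4.4] in two
respects. It asks for \eqref{A1} on all attacked samples rather than on one;
Appendix~\ref{app:assume} verifies this for the architecture. It also has
$\varepsilon\sqrt d$ where they have $\varepsilon$, which affects only the
constant if $\varepsilon$ or $d$ is bounded. Both differences come from
treating the true adversarial loss. HX pass to a surrogate on the ground that
a pointwise larger loss has larger RC, which fails in general: for $m=1$, the
class of constants $\{0,1\}$ has RC $1/2$, while the dominating class $\{1\}$
has RC $0$. For their surrogate, both differences disappear
(Remark~\ref{rem:surrogate}).

\section{Conclusion}

The bound of HX follows from comparing the class with a $d$-dimensional
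ellipsoid and estimating a trace. This route is shorter than the covering
argument, and it shows that the parameter count and the logarithm are not
needed. It also locates the decay in $t$ in conditions \eqref{A2} and
\eqref{A3}. Whether training produces parameter sets with these properties is
a separate question, which we do not address.

\appendix

\section{Proofs}

Sections~\ref{app:lemmas} and \ref{app:main} contain the whole proof of the
main theorem.

\subsection{Proof of Lemmas in Section~\ref{sec:rc}}\label{app:lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
Put $a_\theta=u_\theta(S)/\sqrt m$, so that
$\|a_\theta-a_{\theta'}\|\le\|b_\theta-b_{\theta'}\|$. Keeping one
near-maximizer of $\ip{\xi}{a_\theta}$ for each of the $2^m$ values of $\xi$,
we may assume that $T$ is finite. Let $g\sim\mathcal N(0,I_m)$ be independent
of $h$. For $\beta>0$ set
\[
Z_\theta=\ip{g}{a_\theta}+\ip{h}{b_\theta},\qquad
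p_\theta=\frac{e^{\beta Z_\theta}}{\sum_{\theta'}e^{\beta Z_{\theta'}}},\qquad
\bar a=\sum_\theta p_\theta a_\theta,\qquad
\bar b=\sum_\theta p_\theta b_\theta .
\]
Then $\nabla_g\,p_\theta=\beta p_\theta(a_\theta-\bar a)$. Since $p_\theta$ and
its gradient are bounded, integration by parts against the Gaussian density
gives $\E[g\,p_\theta]=\E[\nabla_g\,p_\theta]$. Hence
\[
\E\ip{g}{\bar a}
=\beta\,\E\sum_\theta p_\theta\ip{a_\theta-\bar a}{a_\theta}
=\frac\beta2\,\E\sum_{\theta,\theta'}p_\theta p_{\theta'}
\|a_\theta-a_{\theta'}\|^2 .
\]
The same identity holds with $(h,b)$ in place of $(g,a)$, with the same weights
$p_\theta$. Therefore $\E\ip{g}{\bar a}\le\E\ip{h}{\bar b}$, and
\[
\E\sum_\theta p_\theta Z_\theta
=\E\ip{g}{\bar a}+\E\ip{h}{\bar b}
\le2\,\E\ip{h}{\bar b}
\le2\,\E\max_\theta\ip{h}{b_\theta}.
\]
As $\beta\to\infty$, the left side tends to $\E\max_\theta Z_\theta$ by
dominated convergence, with dominating variable $\max_\theta|Z_\theta|$.
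Finally, let $\xi$ be the vector of signs of $g$. Then
$\E[Z_\theta\mid\xi]=\sqrt{2/\pi}\,\ip{\xi}{a_\theta}$, so Jensen's inequality
gives
\[
\sqrt m\,\Rad_S(\mathcal U)=\E\max_\theta\ip{\xi}{a_\theta}
\le\sqrt{\pi/2}\ \E\max_\theta Z_\theta
\le\sqrt{2\pi}\ \E\max_\theta\ip{h}{b_\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:trace}]
The matrix $A=X_t^\top X_t$ is almost surely invertible. Let $\rho_i$ be the
distance from the $i$th column of $X_t$ to the span of the other columns. Then
\[
\rho_i^2=\min\{w^\top Aw:w_i=1\}=1/(A^{-1})_{ii},
\]
because $w_i^2\le(A^{-1})_{ii}\,w^\top Aw$ by Cauchy--Schwarz, with equality
for $w$ proportional to $A^{-1}e_i$. Given the other columns, $\rho_i$ is the
length of the projection of a standard Gaussian vector onto a subspace of
dimension $k$. So $\rho_i^2\sim\chi^2_k$, and for $\tau>0$ Markov's inequality
gives
\[
\mathbb P(\rho_i^2\le\tau k)\le e^{k/2}\,\E e^{-\rho_i^2/(2\tau)}
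=e^{k/2}(1+1/\tau)^{-k/2}\le(e\tau)^{k/2}.
\]
The right side is $\delta/d$ for $\tau=e^{-1}(\delta/d)^{2/k}$. By a union
bound over the $d$ columns, $\tr(A^{-1})=\sum_i\rho_i^{-2}\le d/(\tau k)$ with
probability at least $1-\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\begin{proof}
Let $A=X_t^\top X_t$ and $b_\theta=L_fL_G(G(\theta)-\hat w)$. By \eqref{A1} and
\eqref{A2}, $\|f_\theta-f_{\theta'}\|_{m,2}\le\|b_\theta-b_{\theta'}\|$. By
\eqref{A3}, $\|A^{1/2}b_\theta\|\le L_fL_G\sqrt r$, so
\[
\E_h\sup_\theta\ip{h}{b_\theta}\le L_fL_G\sqrt r\ \E_h\|A^{-1/2}h\|
\le L_fL_G\sqrt{r\,\tr(A^{-1})}.
\]
Lemma~\ref{lem:compare} now gives \eqref{eq:det}, and Lemma~\ref{lem:trace}
gives \eqref{eq:main}.

For the bounds on $\kappa$, note that $dk-t=(d-1)(t-d)\ge0$. Thus $t/k\le d$
and $\kappa\le\sqrt{2\pi e}\,d^{3/2}/\delta\le5d^{3/2}/\delta$. If
$t\ge2d+2\log(1/\delta)$, then $k\ge t/2\ge\log(d/\delta)$, so
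$\kappa\le e\sqrt{4\pi e}<16$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:pe}}\label{app:pe}

\begin{proof}
Maximizing over $\theta$ and $v$ separately,
\[
\Rad_S(\F_{S_t,\PE})\le\Rad_S(\F_{S_t})+\frac{C_{\PE}}{m}\,\E_\xi\|Q^\top\xi\|
\le\Rad_S(\F_{S_t})+\frac{C_{\PE}\|Q\|_F}{m}.
\]
Apply Theorem~\ref{thm:main} to the first term. Since
$m\nu^2\sim\chi^2_{md}$, we have $\E e^{m\nu^2/4}=2^{md/2}\le e^{md/2}$.
Markov's inequality gives
$\mathbb P\big(m\nu^2>2md+4\log(1/\delta)\big)\le\delta$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:arc}}\label{app:arc}

\begin{proof}
Put $c_\theta=L_fL_G'(G'(\theta)-\hat w')$. Since
$\|X_t'w\|\ge(s-\varepsilon)\|w\|$ for all $w$, condition \eqref{A3} gives
$\|c_\theta\|\le L_fL_G'\sqrt r/(s-\varepsilon)$. Hence, for
$h\sim\mathcal N(0,I_d)$,
\begin{equation}\label{eq:width}
\E\sup_\theta\ip{h}{c_\theta}\le L_fL_G'\sqrt{rd/t}\;\Phi .
\end{equation}
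For two predictors $f,f'$ in the class, factoring a difference of squares
shows that, at each point of $S$,
\[
|\tilde\ell_f-\tilde\ell_{f'}|\le L_h\sup_{X'}|f(X')-f'(X')| .
\]
The attacks on the $m$ prompts can be chosen separately, so the mean square of
these suprema is the supremum of the mean square over attacked samples. By
\eqref{A1} and \eqref{A2},
$\|\tilde\ell_{f_\theta}-\tilde\ell_{f_{\theta'}}\|_{m,2}
\le L_h\|c_\theta-c_{\theta'}\|$. Lemma~\ref{lem:compare} with
$b_\theta=L_hc_\theta$ and \eqref{eq:width} give the first bound.

An attack moves the query by at most $\varepsilon$. With PE, the same argument
and the triangle inequality therefore give
\[
\|\tilde\ell_{f_{\theta,v}}-\tilde\ell_{f_{\theta',v'}}\|_{m,2}
\le L_h\Big(\|c_\theta-c_{\theta'}\|+\frac{\|Q(v-v')\|}{\sqrt m}
+\varepsilon\|v-v'\|\Big).
\]
So Lemma~\ref{lem:compare} applies with
$b_{\theta,v}=\sqrt3\,L_h\,(c_\theta,\ Qv/\sqrt m,\ \varepsilon v)$. Apart from
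the factor $\sqrt3\,L_h$, the three blocks contribute at most \eqref{eq:width},
$C_{\PE}\nu$ and $C_{\PE}\varepsilon\sqrt d$ to the expected supremum. This is
the second bound.
\end{proof}

\begin{remark}\label{rem:surrogate}
HX evaluate the surrogate $(|f(X)-y_q|+L_x\varepsilon)^2$ on one attacked
sample, with query matrix $Q'$. Under their bounds on outputs and labels it is
$L_h$-Lipschitz in $f(X)$. If \eqref{A1} holds on that sample,
Lemma~\ref{lem:compare} applies with
$b_{\theta,v}=\sqrt2\,L_h(c_\theta,\ Q'v/\sqrt m)$. Since
$\|Q'\|_F/\sqrt m\le\nu+\varepsilon$, the surrogate class satisfies the second
bound with $\nu+\varepsilon$ in place of $\nu+\varepsilon\sqrt d$.
\end{remark}

\section{Discussion of Assumption~\ref{as:space}}\label{app:assume}

The proofs above do not depend on this appendix.

\subsection{The constants $L_f$ and $r$}

Let $\theta=(\Win,W_{QK})$, with $W_V$ and $W_c$ given. Suppose that
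$\|\Win\|,\|W_{QK}\|\le B$ on $\Theta$. Such a $B$ exists because \eqref{A2}
and \eqref{A3} make $\Theta$ bounded. Let the rows $z_1,\dots,z_{t+1}$ of a
prompt have norm at most $R$. Then
\[
f_\theta(X)=W_c^\top\sigma\big(W_V^\top\Win^\top\bar z(\alpha)\big),\qquad
\bar z(\alpha)=\frac{\sum_iz_ie^{\ip{\alpha}{z_i}}}{\sum_ie^{\ip{\alpha}{z_i}}},
\qquad
\alpha=\frac{\Win W_{QK}^\top\Win^\top z_{t+1}}{\sqrt{d_m}} .
\]
We have $\|\bar z\|\le R$. The Jacobian of $\bar z$ is the covariance matrix of
the $z_i$ under the softmax weights, so its norm is at most $R^2$. Changing the
three matrix factors one at a time shows that $\alpha$ is
$3B^2R/\sqrt{d_m}$-Lipschitz in $\theta$. Thus \eqref{A1} holds, even prompt by
prompt, with
\[
L_f=L_\sigma\|W_c\|\,\|W_V\|\big(R+3B^3R^3/\sqrt{d_m}\big).
\]
Like the constant in HX, this depends on the size of the prompts. Replacing
$R$ by $R+\varepsilon$ covers all attacks.

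For the tolerance, let $y\in\R^t$ list the context labels, and let $\hat y$
list the model's predictions at the context inputs. The labels are noiseless,
so $X_t\hat w=y$ and
\[
\|X_t(G(\theta)-\hat w)\|\le\|\hat y-y\|+\|\hat y-X_tG(\theta)\| .
\]
If the fitting error and the nonlinear residual on the right are at most $C_1$
and $C_2$ on $\Theta$, then \eqref{A3} holds with $r=(C_1+C_2)^2$. These are
the two bounds from which HX choose $r$. Condition \eqref{A2} is a hypothesis
in HX, as it is here.

\subsection{Closeness to an ideal matrix is not enough}

Fix $m$, an ideal matrix $W_{QK}^*$, and $\gamma>0$. Choose $W_{QK}$ with
$\|W_{QK}-W_{QK}^*\|_F\le\gamma$ and
$\lambda=(W_{QK})_{11}/\sqrt{d_m}\ne0$. Let $\sigma$ be the identity, and take
$W_V=I$, $W_c=e_1$ and $\Win=\pm e_1e_1^\top$. The two resulting predictors are
$\pm f$, where, writing $x_{t+1}=x_q$,
\[
f(X)=\frac{\sum_{i\le t+1}x_{i,1}\,e^{\lambda x_{q,1}x_{i,1}}}
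{\sum_{i\le t+1}e^{\lambda x_{q,1}x_{i,1}}}.
\]
Keep the queries fixed and let the contexts grow. By the law of large numbers,
$f(X)\to\lambda x_{q,1}$ almost surely. Therefore, almost surely,
\[
\Rad_S(\{f,-f\})\ \longrightarrow\
\frac{|\lambda|}{m}\,\E_\xi\Big|\sum_{j=1}^m\xi_jx^{(j)}_{q,1}\Big|>0 .
\]
The right side of \eqref{eq:hx} tends to zero for fixed $L_f$ and $r$. So
\eqref{eq:hx} does not follow from the condition on $W_{QK}$ alone, and the
hypotheses of the lemmas in HX must be counted among those of their theorem.

The same pair $\pm f$ arises from a single $(\Win,W_{QK})$ with $W_c=\pm e_1$.
Thus readout weights that vary over the class must be counted in $\theta$ or
be determined by it, as \eqref{A1} already requires.

Finally, \eqref{A2} and \eqref{A3} force
$\operatorname{Diam}(\Theta)\le2L_G\sqrt{r\,\tr((X_t^\top X_t)^{-1})}$, which
is of order $t^{-1/2}$. For large $t$, they can therefore hold with fixed
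constants only on a subset of the fixed-radius neighborhood in
[HX, Definition~4.1]. This is why Theorem~\ref{thm:main} is stated for every
set $\Theta$ on which they hold.

\end{document}
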